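# Design thresholds for the phases of bipartite entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many moments of the Haar measure an ensemble of pure states of two $N$-level systems must reproduce in order to contain the positive-temperature phases of bipartite entanglement. We consider exact, weighted $t$-designs with $t/N^2\to\tau$ as $N\to\infty$. A density of rescaled Schmidt coefficients, with unit mean and finite second moment, has its Haar weight to exponential order in every design if its free Fisher information is below $(1+\tau)^2$. If the information is above this value, some design omits it altogether. For the semicircle phase at inverse temperature $\beta\ge2$ the threshold is $\tau=\sqrt{2\beta}-1$, so the transition at $\beta=2$ corresponds to $t\sim N^2$, the dimension of the Hilbert space. We also find the lowest purity that every design must reach. If only the cumulants of the purity are matched, order $N^{5/2}$ of them are necessary and sufficient to force a purity of at most $v/N$, for fixed $1<v<2$.

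---

A typical pure state of two $N$-level systems has a reduced density matrix of purity close to $2/N$, twice the minimum. Facchi, Marzolino, Parisi, Pascazio and Scardicchio [1] explored the more entangled states by treating the purity as an energy. They obtained all its cumulants for large $N$ and found a phase transition at inverse temperature $\beta_+=2$, beyond which the Schmidt coefficients follow a semicircle law. Negative temperatures and other Rényi entropies were analyzed in [2,3]. These phases are made of exponentially rare states, and their description uses the full Haar measure. It is natural to ask how much of it survives for a design, an ensemble that reproduces only finitely many Haar moments.

This Letter gives the sharp order at which each positive-temperature phase becomes unavoidable, for a balanced bipartition. Below that order we construct a design without the phase, and above it we prove that all designs give the phase the same exponential weight. The closest earlier work is that of Low [4], who bounded the probability of atypical entanglement in a design from above, and of Liu, Lloyd, Zhu and Zhu [5], who showed that logarithmic order already gives nearly maximal Rényi entropies. These results do not force rare states to occur. Covering bounds for designs [6] do, but they locate states only up to a distance and do not single out the admissible spectra. Designs in which one matrix element deviates from its Haar distribution were recently constructed by Hung [7].

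We identify a unit vector $\psi\in\mathbb C^N\otimes\mathbb C^N$ with an $N\times N$ matrix $X$. Its Schmidt coefficients $\lambda_i$ are the eigenvalues of $XX^\dagger$, and its purity is $\pi_{AB}=\sum_i\lambda_i^2$. Under the Haar measure $\mu$, the density of the $\lambda_i$ on the simplex is proportional to

$$w(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)^2,\tag{1}$$

a homogeneous polynomial of degree $h=N(N-1)$.

A *$t$-design* is a probability measure $\nu$ on states that gives $(|\psi\rangle\langle\psi|)^{\otimes t}$ its Haar average. Let $\mathcal P_n$ be the space of real symmetric polynomials of degree at most $n$ in $\lambda$, regarded as functions of the state. Every $t$-design agrees with $\mu$ on $\mathcal P_t$. The converse holds for measures invariant under local unitaries, because averaging a polynomial of bidegree $(t,t)$ in $\psi$ over local unitaries gives an element of $\mathcal P_t$.

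The *profile* of a state and its rescaled purity are

$$L_\psi=\frac1N\sum_i\delta_{N\lambda_i},\qquad N\pi_{AB}=u(L_\psi),\qquad u(\rho)=\int x^2\,d\rho(x).\tag{2}$$

Let $K$ be the set of probability measures on $[0,\infty)$ with mean at most $1$. It is compact for weak convergence, which we metrize by a distance $d$. Let $K_1\subset K$ consist of the measures with mean exactly $1$. The function $u$ is lower semicontinuous, and its sublevel sets in $K_1$ are compact.

For $\rho\in K$, let $\sigma$ be the law of $s=\sqrt x$ and put

$$\Phi(\rho)=\frac{4\pi^2}{3}\int x\rho(x)^3dx=\frac{\pi^2}{3}\int\sigma(s)^3ds=\frac{\pi^2}{3}\sup\sum_J\frac{\sigma(J)^3}{|J|^2},\tag{3}$$

with $\Phi=\infty$ if $\rho$ has no density. The supremum runs over finite families of disjoint open intervals of $\mathbb R$. The last equality is Riesz's characterization of $L^3$ densities, and it shows that $\Phi$ is lower semicontinuous and convex. Up to normalization, $\Phi$ is Voiculescu's free Fisher information [8] of the symmetrization of $\sigma$. The typical profile $\rho_0(x)=(2\pi)^{-1}\sqrt{(4-x)/x}$ has $\Phi=1$ and $u=2$.

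From now on $t/N^2\to\tau\in(0,\infty)$, and estimates are meant for $N$ large. The main result is the following dichotomy.

**(A)** *If $G\subset K$ is closed and $\Phi>(1+\tau)^2$ on $G$, there is a $t$-design whose density with respect to $\mu$ vanishes when $L_\psi\in G$ and differs from $1$ by at most $e^{-N}$ elsewhere.*

**(B)** *Let $\rho\in K_1$ satisfy $u(\rho)<\infty$ and $\Phi(\rho)<(1+\tau)^2$. Put*
$$B_\delta=\{\psi:d(L_\psi,\rho)<\delta\},\qquad A_\delta=\{\psi\in B_\delta:|N\pi_{AB}-u(\rho)|<\delta\}.$$
*Given $\epsilon>0$, for every sufficiently small $\delta>0$ and all large $N$, any two $t$-designs $\nu,\nu'$ satisfy*

$$\nu'(B_\delta)\le e^{\epsilon N^2}\,\nu(A_\delta).\tag{4}$$

Either design in (4) may be $\mu$, so (4) compares every design with the Haar measure in both directions.

Both proofs use polynomials of degree much smaller than $N^2$ to recognize a profile. For every continuous $F:K\to\mathbb R$ there are

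$$F_N\in\mathcal P_{N^{2/3}}\quad\text{with}\quad\sup_\psi|F_N(\psi)-F(L_\psi)|\to0.\tag{5}$$

Indeed, by the Stone–Weierstrass theorem it suffices to treat polynomials in finitely many integrals $\int\chi\,d\rho$, with $\chi$ smooth and compactly supported. Jackson's theorem, applied to the even Lipschitz function $\chi(s^2)$ on $[-\sqrt N,\sqrt N]$, approximates $\chi$ on $[0,N]$ within $O(\sqrt N/n)$ by a polynomial of degree $n$. Taking $n=\lfloor N^{3/5}\rfloor$ gives (5).

We begin the proof of (A) by locating a maximum of $|p|w$, for nonzero $p\in\mathcal P_n$. Define

$$\Gamma(f)=\sum_i\lambda_i(\partial_if)^2-\Big(\sum_i\lambda_i\partial_if\Big)^2,$$

the variance of $\partial_if$ under the weights $\lambda_i$. For an integer $k\ge1$, the quadratic form $\int\Gamma(f)w^kd\lambda$ on the simplex belongs to the symmetric operator $-\mathcal L_k$ in $L^2(w^kd\lambda)$, where

$$\mathcal L_k=\sum_{i,j}(\lambda_i\delta_{ij}-\lambda_i\lambda_j)\partial_i\partial_j+\sum_i\big[1-(N+kh)\lambda_i\big]\partial_i+2k\sum_{i<j}\frac{\lambda_i\partial_i-\lambda_j\partial_j}{\lambda_i-\lambda_j}.\tag{6}$$

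There are no boundary terms, since the $i$th row of the diffusion matrix vanishes at $\lambda_i=0$. The operator preserves $\mathcal P_m$ and acts on $\mathcal P_m/\mathcal P_{m-1}$ as the scalar $-m(m-1+N+kh)$. Hence

$$\int\Gamma(P)\,w^kd\lambda\le m(m-1+N+kh)\int P^2w^kd\lambda,\qquad P\in\mathcal P_m.\tag{7}$$

Take $P=p^j$, $m=jn$ and $k=2j$. Then (7) says that the average of $\Gamma(\log|p|)$ with weight $(pw)^{2j}$ is at most $n(n+2h)+O(1/j)$. As $j\to\infty$ at fixed $N$, this weight concentrates on the maxima of $|p|w$. At one of them, therefore, $\Gamma(\log|p|)\le n(n+2h)$.

At any maximum, $\partial_i\log|pw|$ takes the same value for all $i$ with $\lambda_i>0$, so $\Gamma(\log|p|)=\Gamma(\log w)$. Since $\sum_i\lambda_i\partial_i\log w=h$, *the function $|p|w$ has a global maximum at which*

$$\mathcal C(\lambda):=\sum_i\lambda_i(\partial_i\log w)^2\le(n+h)^2.\tag{8}$$

The quantity $\mathcal C$ controls $\Phi$. Insert $\partial_i\log w=2\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. The terms with three distinct indices cancel, as in the Calogero model [9]. With $s_i=\sqrt{N\lambda_i}$, what remains is

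$$\mathcal C=4\sum_{i<j}\frac{\lambda_i+\lambda_j}{(\lambda_i-\lambda_j)^2}\ge2N\sum_{i<j}\frac1{(s_i-s_j)^2}.\tag{9}$$

Suppose an interval $J$ contains $m$ of the $s_i$, labelled in increasing order. Their distances $s_{i+k}-s_i$ add up to at most $k|J|$. By Jensen's inequality, these points contribute at least $\sum_{k<m}(m-k)^3/(k|J|)^2$ to the last sum in (9). Adding over disjoint open intervals, and using $\sum k^{-2}=\pi^2/6$ and (3), we find

$$\liminf_{N\to\infty}\mathcal C/N^4\ge\Phi(\rho)\qquad\text{whenever }L_\psi\to\rho.\tag{10}$$

Now let $G$ be as in (A). By compactness and semicontinuity, there are $\epsilon>0$ and a continuous $F:K\to[0,1]$ such that $F=1$ on $G$ and $\Phi>(1+\tau+\epsilon)^2$ on the support of $F$. Equations (8) and (10), with the compactness of this support, have the following consequence for large $N$: for every nonzero $P\in\mathcal P_{t+\epsilon N^2}$, the function $|P|w$ has a maximum whose profile lies outside the support of $F$.

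Apply this to $P=p\,(2F_N)^k$, with $p\in\mathcal P_t$ and $k=\lfloor\epsilon N^{4/3}\rfloor$. We have $2F_N\ge3/2$ on $G$, and $|2F_N|\le1$ outside the support of $F$. Therefore

$$\sup_{L_\psi\in G}|p|w\le(2/3)^k\max|p|w.$$

To pass to integrals, contract the simplex toward a maximum of $|p|w$ by the factor $1/[4(t+h)^2]$. Markov's derivative inequality along segments gives $|p|w\ge\frac12\max|p|w$ on the contracted simplex, whose relative volume is $e^{-O(N\log N)}$. Since $k\gg N\log N$,

$$\int_{L_\psi\in G}|p|\,d\mu\le e^{-N}\int_{L_\psi\notin G}|p|\,d\mu\qquad\text{for all }p\in\mathcal P_t.\tag{11}$$

By the Hahn–Banach theorem, there is a function $g$ of the spectrum, with $|g|\le e^{-N}$, such that $\int_{L_\psi\in G}p\,d\mu=\int_{L_\psi\notin G}pg\,d\mu$ on $\mathcal P_t$. The measure $(1+g)\mathbf 1_{L_\psi\notin G}\,d\mu$ is positive, is invariant under local unitaries, and agrees with $\mu$ on $\mathcal P_t$. This proves (A).

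We turn to (B), for which we need a polynomial of degree below $t/2$ whose square is concentrated on $A_\delta$. Norms and scalar products will be those of $L^2(\mu)$. On functions of the spectrum, the gradient on the unit sphere satisfies $|\nabla f|^2=4\Gamma(f)$, so the spherical Laplacian $\Delta$ equals $4\mathcal L_1$. Any such square-integrable function $\xi$ thus splits into orthogonal components $\xi_n\in\mathcal P_n\ominus\mathcal P_{n-1}$, with $-\Delta\xi_n=4n(n+N^2-1)\xi_n$.

Fix $0<\tau_1<\tau_2<\tau_3<\tau$ with $\Phi(\rho)<(1+\tau_1)^2$. Measure the departure of a profile $\rho'$ from $\rho$ by

$$D(\rho')=d(\rho',\rho)+\big(u(\rho')-u(\rho)\big)^2,$$

and write $D$ also for $D(L_\psi)$. We claim that for each $\eta>0$ there is a real function $\xi$ of the spectrum with $\|\xi\|=1$, $\langle\xi,D\xi\rangle\le\eta$ and

$$(N^2-1)^2+\|\nabla\xi\|^2=\sum_n(N^2-1+2n)^2\|\xi_n\|^2\le(1+\tau_1)^2N^4.\tag{12}$$

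The construction combines the fermionic form of the matrix Laplacian [10] with Harriman's orbitals of prescribed density [11]. Choose $\Phi(\rho)<c_1<c_2<(1+\tau_1)^2$. Approximate $\sqrt\sigma$ in $L^6(ds)\cap L^2((1+s^4)ds)$ by a real $\varphi\in C_c^\infty(0,\infty)$, then normalize and dilate. In this way we can arrange

$$\int\varphi^2=\int s^2\varphi^2=1,\qquad\frac{\pi^2}{3}\int\varphi^6<c_1,$$

while the law $\tilde\rho$ of $s^2$ under $\varphi^2ds$ has $D(\tilde\rho)$ as small as we wish.

Let $\Psi(s_1,\dots,s_N)$ be the normalized Slater determinant of the orthonormal functions

$$\varphi(s)\exp\Big(2\pi ik\int_0^s\varphi^2\Big),\qquad k=-\tfrac{N-1}2,\dots,\tfrac{N-1}2.$$

It is real after removal of a constant phase, and

$$\int|\nabla\Psi|^2ds=N\int\varphi'^2+\frac{\pi^2}3(N^3-N)\int\varphi^6\le c_1N^3.\tag{13}$$

Under $\Psi^2ds$ the points form a determinantal process with a projection kernel. An average $N^{-1}\sum_i\chi(s_i)$ therefore has mean $\int\chi\varphi^2$ and variance at most $N^{-1}\int\chi^2\varphi^2$. All the $s_i$ lie in a fixed compact subset of $(0,\infty)$. Setting $r^2=\sum_is_i^2$ and $\lambda_i=s_i^2/r^2$, we conclude that $r^2/N\to1$ in probability and that the mean of $D$ tends to $D(\tilde\rho)$.

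Regard the $s_i$ as singular values of an unnormalized complex matrix. Lebesgue measure on matrices becomes a multiple of $\mathcal J^2ds$, where $\mathcal J=\det[s_i^{2k+1/2}]$ with $0\le k<N$. The operator $\partial_s^2+1/(4s^2)$ sends $s^{2k+1/2}$ to $4k^2s^{2k-3/2}$, and so $\sum_i\partial_{s_i}^2\mathcal J=-\mathcal J\sum_i(4s_i^2)^{-1}$. The symmetric function $\Xi=\Psi/\mathcal J$ is smooth and compactly supported. Integration by parts gives

$$\int|\nabla\Xi|^2\mathcal J^2ds=\int\Big(|\nabla\Psi|^2-\sum_i\frac{\Psi^2}{4s_i^2}\Big)ds\le c_1N^3.$$

The left side is the Dirichlet integral of $\Xi$, viewed as a normalized Lipschitz function on the matrix space $\mathbb R^{2N^2}$. Let $\xi^{(r)}$ be the function $\psi\mapsto\Xi(r\psi)$, normalized in $L^2(\mu)$. We pass to polar coordinates and bound the radial derivative by Hardy's inequality, whose constant in dimension $2N^2$ is $(N^2-1)^2$. This gives

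$$\mathbb E\left[\frac{(N^2-1)^2+\|\nabla\xi^{(r)}\|^2}{r^2}\right]\le c_1N^3,\tag{14}$$

where $r$ has its law under $\Psi^2ds$. The bracket is at most $c_2N^3$ with probability at least $1-c_1/c_2$. The event $\langle\xi^{(r)},D\xi^{(r)}\rangle>\eta$ has probability at most $D(\tilde\rho)/\eta+o(1)$, and $r^2/N\to1$ in probability. If $D(\tilde\rho)$ is small enough, some $\xi^{(r)}$ has all the claimed properties.

We next cut off the degree, using the IMS localization formula [12] in the variable $n$. Let $\vartheta_n$ equal $0$ for $2n\le\tau_2N^2$, equal $\pi/2$ for $2n\ge\tau_3N^2$, and be linear in between. Put

$$q=\sum_n\cos\vartheta_n\,\xi_n,\qquad\bar q=\sum_n\sin\vartheta_n\,\xi_n.$$

By (12), $\|q\|^2\ge1-(1+\tau_1)^2/(1+\tau_2)^2-o(1)$, a positive bound independent of $\eta$. Multiplication by $M\in\mathcal P_k$ only connects degrees with $|n-n'|\le k$. Hence

$$\langle\xi,M\xi\rangle-\langle q,Mq\rangle-\langle\bar q,M\bar q\rangle=\sum_{n,n'}\big[1-\cos(\vartheta_n-\vartheta_{n'})\big]\langle\xi_n,M\xi_{n'}\rangle=O\Big(\frac{k^3}{N^4}\max|M|\Big).\tag{15}$$

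Replace the first term of $D$ by an approximation (5), shifted so that the resulting polynomial satisfies $D\le D_N\le D+o(1)$. Its first term is bounded and has degree at most $N^{2/3}$. Its second term is $O(N^2)$ and has degree $4$. For both, the error (15) is $O(N^{-2})$. Since $D_N\ge0$, we obtain $\langle q,D_Nq\rangle\le\eta+o(1)$.

Given $0<\delta<1$, choose $\eta$ small and normalize $q$, so that $\|q\|=1$ and $\langle q,D_Nq\rangle\le\delta^2/2$. Both $q^2$ and $D_Nq^2$ belong to $\mathcal P_t$, and $D_N\ge\delta^2$ outside $A_\delta$. Thus every $t$-design satisfies

$$\int_{A_\delta}q^2\,d\nu\ge\frac12.\tag{16}$$

It remains to turn (16) into a comparison of probabilities. Up to local unitaries, the Euclidean distance between two states is at most the quadratic Wasserstein distance between their distributions of $\sqrt x$, as one sees by bringing both to ordered Schmidt form. On $K_1$ these distributions all have second moment $1$, so weak convergence implies Wasserstein convergence. Given $\kappa>0$, any two states of $B_\delta$ can therefore be brought within geodesic distance $\kappa$ once $\delta$ is small, uniformly in $N$.

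Wang's Harnack inequality [13] states that, on a compact manifold without boundary and with nonnegative Ricci curvature,

$$\big(e^{z\Delta}f\big)^2(\psi)\le\big(e^{z\Delta}f^2\big)(\psi')\,\exp\frac{\operatorname{dist}(\psi,\psi')^2}{2z},\qquad z>0.\tag{17}$$

Take $z=\kappa/N^2$ and $f=e^{-z\Delta}q$, which is a polynomial of the same degree as $q$. The function $Q=e^{z\Delta}f^2$ is nonnegative, belongs to $\mathcal P_t$, and satisfies

$$\int Q\,d\mu=\|f\|^2\le e^{2\kappa(1+\tau)^2N^2},\qquad\sup_{B_\delta}q^2\le e^{\kappa N^2/2}\inf_{B_\delta}Q.$$

For two $t$-designs, (16) now gives

$$\tfrac12\nu'(B_\delta)\le\nu(A_\delta)\,e^{\kappa N^2/2}\int Q\,d\nu'\le\nu(A_\delta)\,e^{[1/2+2(1+\tau)^2]\kappa N^2}.$$

Since $\kappa$ is arbitrary, (B) follows.

We can now return to the thermodynamics. For $\beta>0$ define $\mathcal Z_\nu(\beta)=\int e^{-\beta N^3\pi_{AB}}d\nu$. We use the large deviation principle of [14, Theorem 1.5], for complex matrices and Schatten exponent $2$: under $\mu$, the profile satisfies this principle on $K$ with speed $N^2$ and good rate function

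$$I(\rho)=-\iint\log|x-y|\,d\rho(x)\,d\rho(y)-\tfrac12.\tag{18}$$

This function is strictly convex where finite and vanishes only at $\rho_0$. Let $f_\tau(\beta)$ be the minimum of $\beta u+I$ over the $\rho\in K_1$ with $\Phi(\rho)\le(1+\tau)^2$.

If $u(\rho)<\infty$ and the constraint on $\Phi$ is strict, (B) with $\nu'=\mu$ gives $\mathcal Z_\nu\ge\exp\{-N^2[\beta u(\rho)+I(\rho)+o(1)]\}$ for all designs. Profiles that saturate the constraint are reached by mixing with $\rho_0$ and using convexity.

In the other direction, the set $\{\rho\in K_1:\beta u+I\le f_\tau-\epsilon\}$ is compact and has a closed neighborhood on which $\Phi>(1+\tau)^2$. Remove this neighborhood by (A), obtaining a design $\nu\le2\mu$. States with $u>f_\tau/\beta$ contribute at most $e^{-N^2f_\tau}$ to $\mathcal Z_\nu$. The others lie in a compact set on which $\beta u+I\ge f_\tau-\epsilon$, and Varadhan's upper bound applies. Hence, *for every $\beta>0$,*

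$$-\lim_{N\to\infty}\frac1{N^2}\log\inf_{t\text{-designs}}\mathcal Z_\nu(\beta)=f_\tau(\beta).\tag{19}$$

Without the constraint, the relevant densities are those of [1]:

$$\rho_\beta(x)=\begin{cases}\dfrac4{\pi a^2}\Big(a-2+2(4-a)\dfrac xa\Big)\sqrt{\dfrac{a-x}x},&\beta=\dfrac{8(4-a)}{a^3},\quad2\le a<4,\\[3mm]\dfrac\beta\pi\sqrt{\dfrac2\beta-(x-1)^2},&\beta\ge2.\end{cases}\tag{20}$$

Write $U(x)=\int\log|x-y|\,d\rho_\beta(y)$. For suitable constants $\zeta$ and $c_0$,

$$\beta x^2+\zeta x-2U(x)\ge c_0\qquad(x\ge0),\tag{21}$$

with equality on the support. The equality is the saddle point equation of [1]. The inequality holds because the left side is convex off the support and has zero derivative at each soft edge. Positivity of the logarithmic energy of $\rho-\rho_\beta$ gives

$$I(\rho)\ge I(\rho_\beta)-2\int U\,d(\rho-\rho_\beta),\tag{22}$$

strictly unless $\rho=\rho_\beta$. So $\rho_\beta$ is the unique minimizer of $\beta u+I$ on $K_1$. Call the minimum $f(\beta)$. Since $\mu$ is a design of every order, the two bounds leading to (19) also give $\mathcal Z_\mu=e^{-N^2[f(\beta)+o(1)]}$.

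For the first density in (20), $\Phi=32a^{-4}\,\mathbb E[a-2+2(4-a)Y]^3$, where $Y$ has the Beta$(\frac12,\frac52)$ law, with first moments $\frac16,\frac1{16},\frac1{32}$. The semicircle integral is elementary. We get

$$\Phi(\rho_\beta)=\begin{cases}16(a^2-5a+8)/a^3,&0<\beta\le2,\\2\beta,&\beta\ge2,\end{cases}\tag{23}$$

which increases with $\beta$. By uniqueness of the minimizer,

$$f_\tau(\beta)=f(\beta)\quad\Longleftrightarrow\quad\tau\ge\sqrt{\Phi(\rho_\beta)}-1.\tag{24}$$

At $\beta_+=2$ the threshold is exactly $\tau=1$. If $\tau<1$, one design omits a neighborhood of the entire semicircle phase, by (A). If $\tau>1$, every design gives $\rho_\beta$ its Haar weight, in the sense of (B), for all $\beta<(1+\tau)^2/2$. This range covers both sides of the transition.

Equation (24) concerns designs that lose weight. A design could also give excessive weight to other profiles, but a larger multiple of $N^2$ prevents this from affecting the free energy. Fix $\beta>0$ and set $V(x)=\beta\min(x^2,Rx)$. As $U$ grows logarithmically, we can take $R$ beyond the support of $\rho_\beta$, so large that $\beta R+\zeta>0$ and (21) holds with $V(x)$ in place of $\beta x^2$. Then (22) gives

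$$I(\rho)+\int(V-\beta Rx)\,d\rho+\beta R\ge f(\beta)\qquad\text{for all }\rho\in K.$$

The integrand is bounded and continuous, and the variables $x_i=N\lambda_i$ sum to $N$. Varadhan's lemma therefore yields $\int e^{-N\sum_iV(x_i)}d\mu\le e^{-N^2[f(\beta)-o(1)]}$.

Let $E_k(y)=\sum_{j\le k}y^j/j!$, where $k$ is the least even integer above $32N\beta R^2$. For $0\le y\le k/2$, Markov's inequality for a Poisson variable gives $e^y/2\le E_k(y)\le e^y$. For $y<0$, Taylor's formula gives $e^y\le E_k(y)\le e^y+y^k/k!$. Put $y(x)=N\beta x(8R-x)$, which is at most $k/2$. When $y<0$, the inequality $\log z\le z/e$ gives

$$\frac{y^k}{k!}\le\Big(\frac{eN\beta x^2}{k}\Big)^k\le e^{2x\sqrt{kN\beta/e}}\le e^{7N\beta Rx}.$$

Consequently

$$e^{-\beta N^3\pi_{AB}}\le2^Ne^{-8\beta RN^2}\prod_iE_k\big(y(x_i)\big)\le4^Ne^{-N\sum_iV(x_i)}.\tag{25}$$

The middle expression belongs to $\mathcal P_{2kN}$. Thus *all $t$-designs have the Haar free energy at $\beta$ once $\tau$ exceeds both $64\beta R^2$ and the threshold in* (24). The order $N^2$ is optimal, although we do not claim this for the constant $64\beta R^2$.

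The dichotomy also determines the greatest entanglement that a design is forced to reach. Let $u_*(\tau)$ be the minimum of $u$ over the $\rho\in K_1$ with $\Phi\le(1+\tau)^2$. By (A), some design omits the compact set $\{\rho\in K_1:u\le u_*-\epsilon\}$. By (16), applied to a minimizer mixed slightly with $\rho_0$, no design omits $\{u\le u_*+\epsilon\}$. Therefore

$$\lim_{N\to\infty}\ \sup_{t\text{-designs }\nu}\ \operatorname*{ess\,inf}_\nu\,N\pi_{AB}=u_*(\tau).\tag{26}$$

The minimizers are not the thermal profiles (20). For $\alpha<1$ consider

$$\rho^{(\alpha)}(x)\propto\sqrt{\frac{(a-x)(x-\alpha a)}x},\qquad\max(0,\alpha a)<x<a,\tag{27}$$

with $a$ and the prefactor fixed by unit mass and mean. Here $4\pi^2x\rho^{(\alpha)}(x)^2$ is a positive constant $c$ times the positive part of $(a-x)(x-\alpha a)$. Convexity of the cube gives

$$\Phi(\rho)-\Phi(\rho^{(\alpha)})\ge-c\,\big[u(\rho)-u(\rho^{(\alpha)})\big]$$

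for $\rho\in K_1$, strictly unless $\rho=\rho^{(\alpha)}$. So $\rho^{(\alpha)}$ is the unique minimizer when $(1+\tau)^2=\Phi(\rho^{(\alpha)})$. This value is continuous in $\alpha$, tends to $1$ as $\alpha\to-\infty$, and diverges as $\alpha\to1$. Every $\tau>0$ thus corresponds to exactly one $\alpha$.

The support of the minimizer detaches from the origin at $\alpha=0$. There $\rho^{(0)}\propto\sqrt{5/2-x}$, and

$$u_*=\frac{10}7,\qquad\tau=\frac{6\pi}{5\sqrt7}-1\simeq0.425.\tag{28}$$

For comparison, the thermal profiles detach at $u=5/4$.

Finally, suppose that only the cumulants of the purity are prescribed. These are the quantities evaluated for large $N$ in [1], and we allow them to be known exactly at finite $N$.

**(C)** *Fix $1<v<2$. There are constants $0<c<C$ with the following properties for large $N$. Some ensemble has the Haar values of the first $\lfloor cN^{5/2}\rfloor$ cumulants of $\pi_{AB}$ and gives probability zero to $\{\pi_{AB}\le v/N\}$. Every ensemble with the Haar values of the first $\lceil CN^{5/2}\rceil$ cumulants gives this event positive probability.*

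Matching cumulants is the same as matching moments. By (18), $\mu(\pi_{AB}\le v/N)\le e^{-2\gamma N^2}$ for some $\gamma>0$. Up to a global phase, write a Haar state as $\psi=\sin\theta\,|00\rangle+\cos\theta\,\omega$. Here $\omega\perp|00\rangle$ is independent of $\theta\in[0,\pi/2]$, and $\theta$ has density $2(N^2-1)\sin\theta\cos^{2N^2-3}\theta$.

The mean purity is $2N/(N^2+1)$. Hence, with probability at least $1/3$, both $\pi_{AB}(\psi)\le4/N$ and $\theta\le2/N$. Since $\pi_{AB}^{1/4}$ is the Schatten $4$-norm of $X$, it is $1$-Lipschitz. It follows that $\pi_{AB}(\omega)\le5/N$ with probability at least $1/3$.

Fix $\theta_0>0$ with $\cos^2\theta_0>e^{-\gamma/2}$, and let $J=[5/N,\sin^4\theta_0]$. Because $\pi_{AB}\ge\sin^4\theta$, for each such $\omega$ the purity crosses all of $J$ as $\theta$ runs over $[0,\theta_0]$. Its speed is at most $4$.

A polynomial $p$ of degree $n\le N^3$ satisfies $|p|\ge\frac12\max_J|p|$ on a subinterval of length $|J|/(4n^2)$, by Markov's derivative inequality. The density of $\theta$ gives that subinterval probability at least $N^{-O(1)}e^{-\gamma N^2/2}$, so $\int|p(\pi_{AB})|\,d\mu\ge e^{-\gamma N^2}\max_J|p|$. Chebyshev's growth bound gives $|p|\le e^{C_1n/\sqrt N}\max_J|p|$ on $[0,5/N]$, with $C_1$ independent of $N$. Therefore

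$$\int_{\pi_{AB}\le v/N}|p(\pi_{AB})|\,d\mu\le e^{C_1n/\sqrt N-\gamma N^2}\int|p(\pi_{AB})|\,d\mu.\tag{29}$$

For $n\le\gamma N^{5/2}/(2C_1)$, the Hahn–Banach argument following (11) constructs the required ensemble.

For the converse, take $1<v'<v$. Applying (B) and (18) to the Haar measure and a sufficiently narrow semicircle gives $\mu(\pi_{AB}\le v'/N)\ge e^{-C_2N^2}$. Let $T_k$ be the Chebyshev polynomial of degree $k$ rescaled to the interval $[v/N,1]$, and put $p(y)=(v/N-y)T_k(y)^2$. Then $p\ge-1$ on $[0,1]$, and $p\ge(v-v')e^{c_3k/\sqrt N}/(4N)$ on $[0,v'/N]$, with $c_3>0$. If $k$ is a large multiple of $N^{5/2}$, the Haar average of $p(\pi_{AB})$ is positive. Since $p\le0$ on $[v/N,1]$, any ensemble with the same first $2k+1$ moments must charge $\{\pi_{AB}<v/N\}$. This proves (C).

**Conclusions.** For a large balanced bipartition, the free Fisher information decides which profiles of finite rescaled purity a $t$-design must contain: the boundary is $\Phi=(1+t/N^2)^2$. This limits how far the Haar assumption of [1] can be weakened. The semicircle phase can be removed while preserving all moments up to order $(1-\epsilon)N^2$, and its onset cannot be removed at order $(1+\epsilon)N^2$. The cumulants of the purity carry less information: $o(N^{5/2})$ of them cannot guarantee any state whose purity is a fixed fraction below the typical value.

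We have not determined the best constant for agreement of the free energy across all designs, and we have not treated unbalanced bipartitions or negative temperatures. The functional $\Phi$ is the semiclassical kinetic energy of one-dimensional fermions, and in the variable $s$ the profiles (27) are their ground-state densities in a quartic well. The gap at (28) opens when the Fermi level falls below the central barrier. This may be a useful setting for the question, raised in [1], of a link with quantum phase transitions.

---

[1] P. Facchi, U. Marzolino, G. Parisi, S. Pascazio and A. Scardicchio, Phys. Rev. Lett. **101**, 050502 (2008); arXiv:0712.0015.

[2] A. De Pasquale, P. Facchi, G. Parisi, S. Pascazio and A. Scardicchio, Phys. Rev. A **81**, 052324 (2010).

[3] C. Nadal, S. N. Majumdar and M. Vergassola, Phys. Rev. Lett. **104**, 110501 (2010); J. Stat. Phys. **142**, 403 (2011).

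[4] R. A. Low, Proc. R. Soc. A **465**, 3289 (2009); arXiv:0903.5236.

[5] Z.-W. Liu, S. Lloyd, E. Y. Zhu and H. Zhu, Phys. Rev. Lett. **120**, 130502 (2018).

[6] G. Fazekas and V. I. Levenshtein, J. Combin. Theory A **70**, 267 (1995); M. Oszmaniec, A. Sawicki and M. Horodecki, IEEE Trans. Inf. Theory **68**, 989 (2022).

[7] S.-H. Hung, "Random Quantum Circuits Beyond Moment Matching," arXiv:2610.02135.

[8] D. Voiculescu, Commun. Math. Phys. **155**, 71 (1993).

[9] F. Calogero, J. Math. Phys. **12**, 419 (1971).

[10] E. Brézin, C. Itzykson, G. Parisi and J.-B. Zuber, Commun. Math. Phys. **59**, 35 (1978).

[11] J. E. Harriman, Phys. Rev. A **24**, 680 (1981).

[12] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators* (Springer, Berlin, 1987), Sec. 3.1.

[13] F.-Y. Wang, Probab. Theory Relat. Fields **109**, 417 (1997).

[14] Z. Kabluchko, J. Prochno and C. Thäle, Ann. Inst. H. Poincaré Probab. Statist. **56**, 928 (2020); arXiv:1808.04862.
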